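\documentclass[fleqn,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\mathbf s}
\newcommand{\E}{\mathbb E}
\newcommand{\Ea}{E_{\mathrm{alg}}}
\newcommand{\Es}{E_{\mathrm{stall}}}
\newcommand{\Et}{E_{\mathrm{typ}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{What can be found in mean-field landscapes:\\ the exact Lipschitz threshold for approximate stationary points of every index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which approximate stationary points of a mixed spherical spin glass, with finitely many degrees and no external field, can be found by algorithms that are Lipschitz in the couplings. In the plane of energy and stability they fill a convex region, given by an explicit control problem. The reachable minima are marginal, and their energies fill an interval that shrinks to a single threshold only in the pure models. In the $2+4$ model of Kent-Dobias and Kurchan, such algorithms approach the ground state energy but cannot find the minima that dominate the Kac--Rice count.
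\end{abstract}

\tableofcontents

\section{Introduction}

The stationary points of mean-field glasses have been counted since the work of Bray and Moore \cite{BM}, largely in the hope of learning where a dynamics will stop. In the pure spherical $p$-spin model this hope is fulfilled. The energy determines the index, all marginal minima lie at one threshold energy, and relaxation at low temperature ends there \cite{CK,Sellke}. In mixed models energy and index vary separately \cite{AB}, and numerical work shows that the final energy depends on how the system was prepared \cite{FFR,FZ}. Kent-Dobias and Kurchan \cite{KK} used replicas to map the stationary points of these models over the whole plane of energy $E$ and stability $\mu$. They asked whether a general notion of threshold can be defined at all, and they proposed saddle-finding methods, like those used for supercooled liquids \cite{Angelani,Broderix}, as a probe of the landscape.

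In this paper we determine the part of that plane which can be reached. We treat every finite mixture without external field, and we count a point as stationary when its gradient per spin is arbitrarily small. The answer is a compact convex region $\mathcal A$. Each of its points is reached in a time linear in the number of couplings. An algorithm with bounded Lipschitz constant has exponentially small probability of finding a stationary point at a fixed distance from $\mathcal A$, and the probability still vanishes for Lipschitz constant $o(\sqrt N)$ in dimension $N$. The general threshold, for this class of algorithms, is therefore a curve: the boundary of $\mathcal A$.

The top edge of $\mathcal A$ consists of the reachable minima, which are all marginal. Their energies fill an interval $[\Ea,\Es]$. The lower end is the known algorithmic threshold. The upper end is new: it is the highest energy at which a Lipschitz algorithm can produce an approximate minimum, and gradient descent with weak noise must come down to it. We prove that the two ends coincide exactly when the model is pure. A minimum can thus be hard to find because it is too \emph{shallow}, and this happens to the typical minima of the $2+4$ model studied in \cite{KK}.

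The energy $\Ea$ is attained by the algorithms of Subag \cite{Subag} and of El Alaoui, Montanari and Sellke \cite{AMS}. Huang and Sellke proved that Lipschitz algorithms cannot pass it \cite{HS1,HS2}, and that message passing reaches it at an approximate stationary point \cite{HS3}. This identifies one corner of $\mathcal A$. They also proved that Langevin dynamics does not find strictly stable minima in bounded time \cite{HS5}. To our knowledge, the best guarantee on the energy reached by relaxation in a general mixed model was the edge of the annealed band of marginal minima \cite{Sellke,HS4}. We improve on it in both examples below. Nonrigorous predictions for gradient flow from a random start are given in \cite{Lang}.

Our method has several sources. Building a configuration from small orthogonal steps is Subag's idea \cite{Subag}, and free probability was used to design such steps in \cite{JSS}. Expansions of algorithms in trees appear in \cite{BLM}. Montanari and Subag \cite{MS} obtained a sharp threshold for random polynomial equations from a control problem. Huang, Sellke and Sun \cite{HSS}, for projection pursuit, reduced Lipschitz algorithms to controlled martingales and simulated them by chaotic algorithms, and we follow that plan. The new difficulty is that the quantity to be controlled is the gradient itself. It can be steered with the third derivative of the energy, but only at a price in the second. We compute that price exactly, and find that the resulting problem is convex.

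The model is defined in \S\ref{sec:model} and the results are stated in \S\ref{sec:region}. In \S\ref{sec:step} we analyze one small step of an algorithm, and in \S\ref{sec:general} we assemble the steps into the general solution. Marginal minima and relaxation are treated in \S\ref{sec:marginal}, and two examples in \S\ref{sec:examples}. The appendices contain the facts we need about random matrices and trees.

\section{The model}
\label{sec:model}

For $x,y\in\mathbb R^N$ write $\langle x,y\rangle=x\cdot y/N$ and $|x|^2=\langle x,x\rangle$. The unnormalized Euclidean norm is $\|\cdot\|_2$. Throughout we fix
\begin{equation}
 f(q)=\sum_{p=2}^Pa_pq^p,\qquad a_p\ge0,\quad f\neq0 .
\end{equation}
We take $P\geq3$, adding a zero coefficient if necessary. The model is \emph{pure} if only one $a_p$ is nonzero. Constants $c,C$ may depend on $f$.

A \emph{family of couplings} $J=(J^{(p)})_{p=2}^P$ consists of $p$-tensors with independent standard Gaussian entries. We write $J^{(p)}[x_1,\dots,x_k]$ for the contraction of the symmetrization of $N^{-(p-1)/2}J^{(p)}$ with $k$ vectors. It is a vector if $k=p-1$ and a symmetric matrix if $k=p-2$. The Hamiltonian is
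\begin{equation}
 H=-V_J,\qquad V_J(\s)=N\sum_p\sqrt{a_p}\,\big\langle\s,J^{(p)}[\s,\dots,\s]\big\rangle ,
\end{equation}
and has covariance $Nf(\langle\s_1,\s_2\rangle)$. Let $\|J\|=\max_p\sup_{|x_i|\le1}|J^{(p)}[x_1,\dots,x_{p-1}]|$, so that $\|J\|\le N^{-1/2}\|J\|_2$. By a standard net argument, $\|J\|$ has bounded moments of all orders, and for some $C_0$ the convex set $\mathcal G=\{\|J\|\le C_0\}$ has probability at least $1-e^{-cN}$.

A point of the sphere $|\s|=1$ has energy, stability and squared gradient
\begin{equation}
 E(\s)=\frac{H(\s)}N,\qquad \mu(\s)=-\langle\s,\partial H(\s)\rangle,\qquad g(\s)=|\partial H(\s)+\mu(\s)\s|^2 .
\end{equation}
Uniformly on the sphere, the spectral density of the Hessian $\partial\partial H+\mu I$ approaches the semicircle with center $\mu$ and radius $\mu_m=2\sqrt{f''(1)}$ (Lemma~\ref{lem:rmt}). Thus $\mu$ fixes the index density. Stationary points with $|\mu|<\mu_m$ are saddles, those with $\mu=\mu_m$ are marginal, and those with $\mu>\mu_m$ are stable up to $o(N)$ directions. An \emph{approximate minimum} is a point where $g$ and $(\mu_m-\mu)_+$ are small.

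An \emph{$L$-Lipschitz algorithm} is a function $\s$ of $J$ and of independent auxiliary randomness, with values in the ball $|\s|\le1$, such that $\|\s(J)-\s(J')\|_2\le L\|J-J'\|_2$ for each value of that randomness. Gradient descent, Langevin dynamics and message passing, run for a bounded time, agree with such algorithms up to negligible errors \cite{HS1}.

\section{The reachable region}
\label{sec:region}

Put $S(q)=\sqrt{f''(q)}$. The weights $\pi_p(q)=p(p-1)a_pq^{p-2}/f''(q)$ form a probability distribution on degrees. Let $\bar p(q)$ be its mean and $\sigma(q)^2$ its variance. Both extend smoothly to $q=0$, and $\frac d{dq}(2qS)=S\bar p$.

A \emph{control} is a measurable function $u=(u_1,u_2,u_3)$ from $[0,1]$ to the unit ball of $\mathbb R^3$, with $u_3\ge0$. It determines
\begin{equation}\label{eq:er}
 e(q)=\int_0^qSu_1,\qquad r(q)=\int_0^qS(\bar pu_1+\sigma u_2).
\end{equation}
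An absolutely continuous function $g\ge0$ is \emph{admissible} for $u$ if, almost everywhere,
\begin{equation}\label{eq:g}
 \dot g\ge\Big(2Su_1-\frac rq\Big)^2+S^2w(u)-2u_3\sqrt{f'''g},\qquad
 w(u)=\Big(\sqrt{1-u_1^2}-\sqrt{1-|u|^2}\Big)^2 .
\end{equation}
Here $|u|$ is the usual norm of $\mathbb R^3$. Define
\begin{equation}
 \mathcal R=\big\{(-e(1),r(1),g(1)):\ u\text{ a control},\ g\text{ admissible}\big\},\qquad
 \mathcal A=\{(E,\mu):(E,\mu,0)\in\mathcal R\}.
\end{equation}

These equations describe a path from the origin to the sphere, with $q$ the squared radius. The control $u_1$ is the curvature along the current step, and $u_2$ says how that curvature is shared among the degrees. The control $u_3$ uses the third derivative to shrink the gradient. A step with $u_2$ or $u_3$ nonzero cannot be an eigenvector of the Hessian, and $w$ is the least amount of new gradient that it then creates.

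\begin{theorem}\label{thm:main}
Let $f$ be as in \S\ref{sec:model} and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $(E,\mu,g)\in\mathcal R$ there is an $O(1)$-Lipschitz algorithm whose output satisfies
\[
 |\s|=1,\qquad |E(\s)-E|\le\varepsilon,\qquad|\mu(\s)-\mu|\le\varepsilon,\qquad g(\s)\le g+\varepsilon
\]
with probability at least $1-e^{-cN}$ for large $N$. On this event it is computed with $O(N^P)$ arithmetic operations. The constants depend on $f$, $\varepsilon$ and the target.
\item[(b)] There is $c=c(f,\varepsilon)>0$ such that, for all $N$ and $L$, every $L$-Lipschitz algorithm satisfies
\[
 \mathbb P\Big(|\s|=1,\ \operatorname{dist}\big((E(\s),\mu(\s),g(\s)),\mathcal R\big)\ge\varepsilon\Big)\le c^{-1}e^{-cN/(1+L^2)} .
\]
\end{enumerate}
\end{theorem}

Set $\Ea=-\int_0^1S$ and $\Es=\max\{E:(E,\mu_m)\in\mathcal A\}$.

\begin{theorem}\label{thm:shape}
Let $f$ be as in \S\ref{sec:model}, with lowest degree $p_0$.
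\begin{enumerate}
\item[(a)] The region $\mathcal A$ is compact, convex and symmetric about the origin. It lies in the rectangle $|E|\le|\Ea|$, $|\mu|\le\mu_m$. It meets the side $E=\Ea$ only at $\mu=\mu_m$, and it meets the side $\mu=\mu_m$ in the interval $\Ea\le E\le\Es$.
\item[(b)] If $f$ is pure, $\mathcal A$ is the segment joining $\pm(\Ea,\mu_m)$. Otherwise $\Es>\Ea$ and $\mathcal A$ has nonempty interior.
\item[(c)] The width of the interval satisfies
\begin{equation}\label{eq:width}
 \Es-\Ea\le\frac2{p_0^2}\int_0^1S\sigma^2\Big(1-\frac S{S(1)}\Big)\,dq .
\end{equation}
\end{enumerate}
\end{theorem}

For relaxation, consider gradient descent with step $h$ and noise $\theta$,
\begin{equation}\label{eq:ngd}
 \s_{k+1}=\Pi(\s_k-hn_k+\theta z_k),\qquad n_k=\partial H(\s_k)+\mu(\s_k)\s_k ,
\end{equation}
where $\Pi x=x/|x|$ and the $z_k$ are independent standard Gaussian vectors.

\begin{theorem}\label{thm:descent}
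Let $h>0$ be small enough, depending on $f$, and let $\varepsilon>0$. For every sufficiently small $\theta>0$ there is $k_0$ with the following property. If $\s_0$ lies on the sphere and is the output of an $O(1)$-Lipschitz algorithm, then for each fixed $k\ge k_0$,
\[
 \lim_{N\to\infty}\mathbb P\big(\Ea-\varepsilon\le E(\s_k)\le\Es+\varepsilon\big)=1 .
\]
\end{theorem}

We first record the basic properties of the control problem.

\begin{lemma}\label{lem:convex}
Every control has a smallest admissible function $g_u$. It is the unique solution of \eqref{eq:g} with equality and $g_u(0)=0$, and it is Lipschitz uniformly in $u$. The set $\mathcal R$ is closed and convex, and is preserved by increasing the last coordinate.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:g} has the form $A(q)-B(q)\sqrt g$, with $A,B\ge0$ uniformly bounded. Carath\'eodory's theorem gives a solution, which stays nonnegative. The right side is nonincreasing in $g$, which gives uniqueness and minimality. It also shows that adding a positive constant preserves admissibility.

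For convexity, use the variables $(u_1,u_2,y,g)$ with $y=u_3^2$. Their domain is convex, and $e$ and $r$ are linear in them. The first term of \eqref{eq:g} and the term $-2\sqrt{f'''yg}$ are convex. Finally $w=\Psi(1-u_1^2,u_2^2+y)$, where
\[
 \Psi(a,b)=2a-b-2\sqrt{a(a-b)}=\frac{b^2}{(\sqrt a+\sqrt{a-b})^2}
\]
is convex, nonincreasing in $a$ and nondecreasing in $b$. Hence $w$ is convex, and convex combinations of admissible pairs are admissible.

For closedness, take a sequence of controls. Along a subsequence the $g_u$ converge uniformly and $(u_1,u_2,y)$ converges weakly. By Mazur's lemma, convex combinations of the tails converge almost everywhere. These combinations are admissible, and the integrated form of \eqref{eq:g} passes to the limit.
\end{proof}

\section{A single step}
\label{sec:step}

Random objects are now sequences indexed by $N$, and $o(1)$ is meant in probability. The norms $|\cdot|$ of all vectors will have bounded moments, so convergence in probability implies convergence of means. When analyzing a given algorithm we pass to subsequences freely.

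Let $V$ be a Hamiltonian of the form $\sqrt t\,V_J$, $0\le t\le 1$. We say that a random point $m$ has \emph{state} $(q,e,r,g)$ for $V$ if
\[
 |m|^2\to q,\qquad V(m)/N\to e,\qquad\langle m,\partial V(m)\rangle\to r,\qquad|\partial V(m)|^2\to g+r^2/q ,
\]
with $0/0=0$. We always have $q\le1$ and write $\mu=r/q$. Since $V$ has no linear term, $|e|,|r|,g\le Cq$. When $q=1$ and $H=-V$, the observables of $\Pi m$ converge to $(-e,r,g)$.

\subsection{Regular vectors and tree vectors}

A function $\s$ of independent standard Gaussian variables is \emph{regular} if $|\s|$ has bounded moments and its Jacobian satisfies $\E\|D\s\|_{\mathrm{op}}^4=o(N^2)$. A vector $v$ is \emph{diffuse} given a $\sigma$-field $\mathcal F$ if $\|\E[vv^T\mid\mathcal F]\|_{\mathrm{op}}=o(N)$. In that case $\langle v,x\rangle\to0$ for each bounded $\mathcal F$-measurable vector $x$. Likewise $\langle v,Mv\rangle\to0$ for each $\mathcal F$-measurable matrix $M$ of bounded rank and norm.

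\begin{lemma}\label{lem:regular}
Let $\s$ be regular. Realize either all of its Gaussian variables, or only some that are independent of $V$, as the values at time one of Brownian motions. Let $\mathcal F_\tau$ be generated by the motions up to time $\tau$ and by the other variables, and put $m_\tau=\E[\s\mid\mathcal F_\tau]$. Let $\tau<\tau'$ be deterministic times, which may depend on $N$. Along a subsequence, $m_\tau$ has a state for $\E[V\mid\mathcal F_\tau]$ and $|m_{\tau'}-m_\tau|^2$ converges to a constant. The increment $m_{\tau'}-m_\tau$ is diffuse given $\mathcal F_\tau$.
\end{lemma}

\begin{proof}
By Jensen's inequality $m_\tau$ is regular. Each quantity in the definition of the state has gradient at most $N^{-1/2}(1+\|Dm_\tau\|_{\mathrm{op}})$ times a polynomial in $|m_\tau|$ and the norm of the couplings. Its variance tends to zero by the Gaussian Poincar\'e inequality, and the squared increment is treated in the same way. The same inequality, applied conditionally, gives $\operatorname{Var}(\s\cdot x\mid\mathcal F_\tau)\le\E[\|D\s\|_{\mathrm{op}}^2\mid\mathcal F_\tau]\,\|x\|_2^2$ for all $x$. This proves diffuseness.
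\end{proof}

Take finitely many independent families of couplings $J_k$, and finitely many independent standard Gaussian vectors, called \emph{seeds}. A \emph{tree} is a seed, or an expression $J_k^{(p)}[x_1,\dots,x_{p-1}]$ in which the $x_i$ are trees. A \emph{tree vector} is a linear combination of trees with coefficients independent of $N$. The couplings of $V$ will always be a fixed linear combination of the $J_k$, so $\partial V(m)$ is a tree vector whenever $m$ is.

\begin{lemma}\label{lem:tree}
Tree vectors are regular, and their inner products converge to constants. The conditional mean of a tree vector given all the couplings tends to zero in the norm $|\cdot|$.
\end{lemma}

The proof is in Appendix~\ref{app:tree}. In particular, every tree vector has a state.

\subsection{The change of state}

A \emph{step} of size at most $\delta$ consists of the following data.
\begin{itemize}
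\item A $\sigma$-field $\mathcal F$, with $\mathcal F$-measurable couplings $J$ and point $m$. The point has a state $(q,e,r,g)$, with $q>0$, for $V_-=\sqrt t\,V_J$.
\item An $\mathcal F$-measurable \emph{frame} $(x,y)$, orthonormal up to $o(1)$, such that $m=\sqrt q\,x+o(1)$ and $\partial V_-(m)=\mu m+\gamma y+o(1)$. Here $\gamma=\pm\sqrt g$.
\item Couplings $J'$ independent of $\mathcal F$, and a new Hamiltonian $V_+=V_-+\sqrt{\Delta t}\,V_{J'}$ with $0\le\Delta t\le\delta$.
\item A displacement $v$, diffuse given $\mathcal F$, with $|v|^2\to\Delta q\le\delta$, such that $m+v$ has a state for $V_+$.
\end{itemize}
The numbers $t$ and $\Delta t$ may depend on $N$, provided they converge. Diffuseness gives the new squared radius $q_+=q+\Delta q$.

Let $(X_\alpha)$ list the matrices
\[
 X_p=\sqrt{p(p-1)}\,J^{(p)}[x^{p-2}]\quad(p\ge2),\qquad Y_p=\sqrt{p(p-1)(p-2)}\,J^{(p)}[x^{p-3},y]\quad(p\ge3),
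\]
where $x^k$ means $k$ copies of $x$. Let $(\omega_c)$ list the vectors $\sqrt p\,J'^{(p)}[x^{p-1}]$ and $\sqrt{p(p-1)}\,J'^{(p)}[x^{p-2},y]$. Given $\mathcal F$, the $\omega_c$ are independent standard Gaussian vectors up to errors $o(1)$. The \emph{record} of the step is the limit of the expected Gram matrix of the vectors $v$, $X_\alpha v$ and $\omega_c$.

With all derivatives evaluated at $m$, put
\[
 d=\partial^2V_-\,v+\sqrt{\Delta t}\,\partial V_{J'},\qquad d'=\tfrac12\partial^3V_-[v,v]+\sqrt{\Delta t}\,\partial^2V_{J'}\,v .
\]

\begin{lemma}\label{lem:step}
The state changes by
\begin{align*}
 \Delta e&=\lim\E\big[\tfrac12\langle v,\partial^2V_-v\rangle+\sqrt{\Delta t}\,\langle v,\partial V_{J'}\rangle\big]+O(\delta^{3/2}),\\
 \Delta r&=\lim\E\big[\langle v,d\rangle+\langle m,d'\rangle\big]+O(\delta^{3/2}),\\
 \Delta g&=\lim\E|d-\mu v|^2+2\gamma\lim\E\langle y,d'\rangle+O(\delta^{3/2}+\delta^2/q_+).
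\end{align*}
Each limit is $O(\delta)$ and is a linear function of the record. Its coefficients are bounded and depend only on $(t,\Delta t,q)$, except that $\lim\E|d-\mu v|^2$ also depends on $\mu$, with derivative $O(\delta)$.
\end{lemma}

\begin{proof}
Taylor's formula gives $\partial V_+(m+v)=\partial V_-(m)+d+d'+O(\delta^{3/2})$, with $|d|=O(\delta^{1/2})$ and $|d'|=O(\delta)$. The vectors $v$ and $d$ are asymptotically orthogonal to $x$ and $y$, by diffuseness and the independence of $J'$. Also $V_{J'}(m)/N\to0$. This gives $\Delta e$, $\Delta r$, and the stated expansion for the change of $|\partial V-\mu m|^2$ with $\mu$ held fixed. The new value of $g$ is smaller than the new value of this quantity by $(\Delta r-\mu\Delta q)^2/q_+$, which is $O(\delta^2/q_+)$.

For the last claims, note that up to $o(1)$,
\begin{equation}\label{eq:derivs}
 \partial^2V_J=S\sum_p\sqrt{\pi_p}X_p,\quad
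 \partial^3V_J[m]=S\sum_p(p-2)\sqrt{\pi_p}X_p,\quad
 \partial^3V_J[y]=S\sum_p\sqrt{\frac{(p-2)\pi_p}q}\,Y_p .
\end{equation}
The squares of the coefficients in the last sum add up to $f'''(q)$. Similarly $\partial V_{J'}$, $\partial^2V_{J'}m$ and $\partial^2V_{J'}y$ are combinations of the $\omega_c$ with bounded coefficients that depend only on $q$.
\end{proof}

\subsection{Which steps are possible}

Let $\mathcal T$ be the real full Fock space. It has an orthonormal basis of finite words in the letters $\alpha$, with empty word $\Omega$. Let $\ell_\alpha$ add the letter $\alpha$ on the left, and put $s_\alpha=\ell_\alpha+\ell_\alpha^*$. The vectors $Q(s)\Omega$, with $Q$ a noncommutative polynomial, are dense in $\mathcal T$.

Let $\mathcal H$ be a direct sum of copies of $\mathcal T$: one for each $\omega_c$, with empty word $\Omega_c$, and countably many spare ones. The record of $v\in\mathcal H$ is the Gram matrix of $v$, $s_\alpha v$ and $\Omega_c$. Let $\mathcal K$ be the closure of the set of these records.

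\begin{lemma}\label{lem:record}
(a) The record of every step lies in $\mathcal K$.

(b) Given $\mathcal F$, $J$, $J'$ and a frame, every element of $\mathcal K$ is approximated arbitrarily well, with the exact value of $\lim|v|^2$, by the record of a diffuse vector
\begin{equation}\label{eq:poly}
 v=\sum_cQ_c(X)\omega_c+\sum_jQ'_j(X)z_j .
\end{equation}
Here $Q_c$ and $Q'_j$ are polynomials and the $z_j$ are new seeds. A vector of $\mathcal H$ supported on the spare copies needs only the second sum.
\end{lemma}

\begin{proof}
Given $\mathcal F$, the vector \eqref{eq:poly} is Gaussian with covariance of bounded norm, so it is diffuse. By the law of large numbers and Lemma~\ref{lem:rmt}, the inner products of the vectors $Q(X)\omega_c$ and $Q(X)z_j$ converge to those of the corresponding vectors of $\mathcal H$. Density and a final rescaling prove (b).

For (a), we first note that $\mathcal K$ is convex. Given $v,v'\in\mathcal H$ supported on finitely many copies, take $\lambda v+(1-\lambda)v'$ and add a copy of $\sqrt{\lambda(1-\lambda)}\,(v-v')$ in unused spare summands. The record of the result is the convex combination of the two records.

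It therefore suffices to check linear inequalities. Up to a constant, a linear function of the record is
\[
 \Phi(v)=\langle v,M(s)v\rangle+2\langle v,b\rangle,\qquad b=\sum_cL_c(s)\Omega_c ,
\]
where $M$ is a symmetric polynomial and the $L_c$ are polynomials. Suppose $\Phi\le\Phi_*$ on $\mathcal H$. Then $M(s)\le0$. Fix $\kappa>0$ and put $\phi(\lambda)=1/(2\kappa-\min(\lambda,\kappa))$. Evaluating $\Phi$ at $\phi(M(s))b$ shows that $\langle b,\phi(M(s))b\rangle\le\Phi_*$.

Now put $M_N=M(X)$ and $b_N=\sum_cL_c(X)\omega_c$. Completing the square gives, for every $v\in\mathbb R^N$,
\[
 \langle v,M_Nv\rangle+2\langle v,b_N\rangle\le\langle v,(M_N-\kappa)_+v\rangle+2\kappa|v|^2+\langle b_N,\phi(M_N)b_N\rangle .
\]
The matrix $(M_N-\kappa)_+$ is $\mathcal F$-measurable, and by Lemma~\ref{lem:rmt} it has bounded rank and norm with probability tending to one. The first term on the right therefore vanishes for diffuse $v$. Approximating $\phi$ by polynomials shows that the last term tends to $\langle b,\phi(M(s))b\rangle$. The record of the step thus satisfies $\Phi\le\Phi_*+2\kappa\Delta q$, and we let $\kappa\to0$.
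\end{proof}

The function $w$ comes from the following sharp inequality.

\begin{lemma}\label{lem:range}
Let $\ell_1,\ell_2,\ell_3$ be linear combinations of the $\ell_\alpha$ with orthonormal coefficient vectors. For a unit vector $v\in\mathcal H$ put
\[
 u_i=\langle v,\ell_iv\rangle,\qquad W=\|(\ell_1+\ell_1^*-2u_1)v\|^2 .
\]
Then $|u|\le1$ and $W\ge w(u)$. Conversely, for every $|u|\le1$ the pair $(u,w(u))$ is a limit of such pairs, with $v$ in a single copy of $\mathcal T$.
\end{lemma}

\begin{proof}
The $\ell_i$ are isometries with orthogonal ranges, so $\sum_i\|\ell_i^*v\|^2\le1$. Since $\|\ell_i^*v\|\ge|u_i|$, we get $|u|\le1$ and
\[
 \|(\ell_1^*-u_1)v\|^2=\|\ell_1^*v\|^2-u_1^2\le1-|u|^2,\qquad\|(\ell_1-u_1)v\|^2=1-u_1^2 .
\]
The triangle inequality gives $W\ge w(u)$.

For the converse we may assume, by continuity, that $\rho=(u_2^2+u_3^2)^{1/2}>0$. Put $\ell=(u_2\ell_2+u_3\ell_3)/\rho$ and $\vartheta=\sqrt{(1-|u|^2)/(1-u_1^2)}<1$. Define $c_{-1}=0$, $c_0=\rho$ and
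\[
 c_{j+1}-u_1c_j=-\vartheta(c_{j-1}-u_1c_j),\qquad j\ge0 .
\]
The characteristic roots lie inside the unit disc, so $c_j$ decays geometrically. Multiplying the recursion by $c_j$ and summing gives $\sum c_jc_{j+1}=u_1\sum c_j^2$. Squaring it and summing gives $(1-\vartheta^2)(1-u_1^2)\sum c_j^2=\rho^2$, that is, $\sum c_j^2=1$.

The operator $T=\sum_{j\ge0}c_j\ell_1^j\ell$ is therefore an isometry, and it satisfies
\[
 T^*\ell_1T=u_1,\qquad\ell_2^*T=u_2,\qquad\ell_3^*T=u_3,\qquad(\ell_1^*-u_1)T=-\vartheta(\ell_1-u_1)T .
\]
The vectors $T^k\Omega$ are orthonormal, so the unit vectors $v_n=n^{-1/2}\sum_{k=1}^nT^k\Omega$ satisfy $\|Tv_n-v_n\|\to0$. Hence $\langle v_n,\ell_iv_n\rangle\to u_i$ and $W\to(1-\vartheta)^2(1-u_1^2)=w(u)$.
\end{proof}

\section{General solution}
\label{sec:general}

We first identify the states of tree vectors. We then show that no Lipschitz algorithm does better. Since $\sqrt g$ is not Lipschitz, errors are controlled by monotonicity. Suppose that $a_k,a'_k\in[0,C]$, $0\le b_k\le C\delta$, $\epsilon_k\geq0$, and
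\[
 a_{k+1}-a_k+b_k\sqrt{a_k}\le a'_{k+1}-a'_k+b_k\sqrt{a'_k}+\epsilon_k .
\]
The difference $a_k-a_k'$ grows by at most $\epsilon_k$ when it is nonnegative, and by at most $\epsilon_k+O(\delta)$ otherwise. Hence
\begin{equation}\label{eq:compare}
 a_n-a'_n\le(a_1-a'_1)_++O(\delta)+\sum_k\epsilon_k .
\end{equation}

\subsection{The states of tree vectors}

\begin{proposition}\label{prop:tree}
(a) If a tree vector has state $(1,e,r,g)$ for $V_J$, then $(-e,r,g)\in\mathcal R$.

(b) For every control $u$, there are tree vectors built from $J$ and seeds whose states approach $(1,e(1),r(1),g_u(1))$.
\end{proposition}

\begin{proof}
Let $\delta=1/n$. Consider a step with $t=1$, $\Delta t=0$, $q=k\delta$, $\Delta q=\delta$ and $\gamma=\sqrt g$, where $1\le k<n$. By \eqref{eq:derivs}, up to $o(1)$,
\[
 \partial^2V_J=SZ_1,\qquad\partial^3V_J[m]=S\big((\bar p-2)Z_1+\sigma Z_2\big),\qquad\partial^3V_J[y]=-\sqrt{f'''}\,Z_3 ,
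\]
where the $Z_i$ are combinations of the $X_\alpha$ with orthonormal coefficient vectors. If $\sigma$ or $f'''$ vanishes, complete the triple arbitrarily. Put
\[
 u_i=\frac1{2\delta}\lim\E\langle v,Z_iv\rangle,\qquad W=\frac1\delta\lim\E|(Z_1-2u_1)v|^2 .
\]
Lemma~\ref{lem:step} becomes
\begin{equation}\label{eq:euler}
\begin{aligned}
 \Delta e&=\delta Su_1+O(\delta^{3/2}),\qquad\Delta r=\delta S(\bar pu_1+\sigma u_2)+O(\delta^{3/2}),\\
 \Delta g&=\delta\Big[(2Su_1-r/q)^2+S^2W-2u_3\sqrt{f'''g}\Big]+O(\delta^{3/2}+\delta/k).
\end{aligned}
\end{equation}
By Lemmas~\ref{lem:record} and~\ref{lem:range}, every step has $|u|\le1$ and $W\ge w(u)$. Moreover any pair $(u,w(u))$ is realized to within $\delta$ by a displacement \eqref{eq:poly} that uses only seeds.

Suppose that $n-1$ such steps lead through states $(k\delta,e_k,r_k,g_k)$, $1\le k\le n$. The first state is $O(\delta)$. Let $u$ be the control that vanishes on $[0,\delta)$ and takes the value $(u_1,u_2,|u_3|)$ of step $k$ on $[k\delta,(k+1)\delta)$. The functions $S$, $\bar p$, $\sigma$, $\sqrt{f'''}$ and $\sqrt{g_u}$ are uniformly H\"older of exponent $\frac12$. Therefore
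\[
 |e_k-e(k\delta)|+|r_k-r(k\delta)|=O(\delta+k\delta^{3/2}),
\]
and $r_k/k\delta$ differs from $r(q)/q$ by $O(1/k+\sqrt\delta)$ on the $k$th interval. It follows that $g_u(k\delta)$ obeys the last line of \eqref{eq:euler}, with $w(u)$ in place of $W$ and $|u_3|$ in place of $u_3$. The errors sum to $O(\sqrt\delta)$, so \eqref{eq:compare} gives
\begin{equation}\label{eq:track}
 |e_n-e(1)|+|r_n-r(1)|=O(\sqrt\delta),\qquad g_n\ge g_u(1)-O(\sqrt\delta).
\end{equation}
If every step has $u_3\ge0$ and $W=w(u)+O(\delta)$, the reverse inequality for $g_n$ holds as well. We may also allow errors $O(\delta)$ in $u$.

To prove (a), apply Lemma~\ref{lem:regular}, with only the seeds realized by Brownian motions. The function $\E|m_\tau|^2$ is continuous and nondecreasing. It starts at $o(1)$, by Lemma~\ref{lem:tree}, and ends at $1+o(1)$. Choose times at which it tends to $k\delta$, the last being $1$. The increments are steps of the kind just considered. Now let $\delta\to0$ in \eqref{eq:track} and use Lemma~\ref{lem:convex}.

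To prove (b), approximate $u$ almost everywhere by controls that are constant on dyadic intervals. The functions $e$, $r$ and $g_u$ converge, the last by compactness and uniqueness. For a piecewise constant control, start from $m=\sqrt\delta\,z$ with $z$ a seed. At a tree vector $m$ with state $(q,e,r,g)$, take $x=m/\sqrt q$. Take $y=(\partial V_J(m)-\mu m)/\sqrt g$ if $g>0$, and a new seed otherwise. Then add a displacement \eqref{eq:poly} that realizes $(u,w(u))$ to within $\delta$. The result is again a tree vector, and the two-sided form of \eqref{eq:track} completes the proof.
\end{proof}

\subsection{Simulating a Lipschitz algorithm}

A general algorithm need not depend on any seed, so its martingale cannot be generated as above. We reveal the couplings gradually instead, and copy each step.

\begin{proposition}\label{prop:simulate}
Let $\s$ be a regular function of $J$ with state $(1,e,r,g)$ for $V_J$. For every $\varepsilon>0$ there is a tree vector with a state $(1,\tilde e,\tilde r,\tilde g)$, for a Hamiltonian with the law of $V_J$, such that
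\[
 |\tilde e-e|\le\varepsilon,\qquad|\tilde r-r|\le\varepsilon,\qquad\tilde g\le g+\varepsilon .
\]
\end{proposition}

\begin{proof}
Replace $\s$ by $\sqrt{1-\kappa^2}\,\s+\kappa x_0$, where $|x_0|=1$ and $x_0$ is deterministic and orthogonal to $\E\s$. This keeps $q=1$ and changes the rest of the state by $O(\kappa)$. We may therefore assume $|\E\s|\ge\kappa>0$. Constants below depend on $\kappa$.

Realize $J$ as $J(1)$ for a Brownian motion $J(t)$, and let $m_t$ be the martingale of $\s$. Choose $0=t_0<\dots<t_n=1$ so that $t+\E|m_t|^2$ increases by at most $\delta=3/n$ on each interval. By Lemma~\ref{lem:regular}, along a subsequence the increments are steps. Step $k$ has couplings $J(t_k)/\sqrt{t_k}$ and $J'=(J(t_{k+1})-J(t_k))/\sqrt{\Delta t_k}$, with an auxiliary independent family in place of the first when $k=0$. We may assume that the times, states and records all converge, and from now on $t_k$ denotes the limit. The states $(q_k,e_k,r_k,g_k)$ have $q_k\ge\kappa^2$ and begin at $(q_0,0,0,0)$.

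Take independent families $J_0,\dots,J_{n-1}$ and put $\tilde V_k=\sum_{j<k}\sqrt{\Delta t_j}\,V_{J_j}$. Then $\tilde V_k=\sqrt{t_k}\,V_{\tilde J}$ for a standard family $\tilde J$, which we take to be auxiliary if $t_k=0$. Start from $\tilde m_0=\sqrt{q_0}\,z$. Given the tree vector $\tilde m_k$, choose a frame of tree vectors as in the last proof, with the sign of $y$ still free. By Lemma~\ref{lem:record}, there is a displacement \eqref{eq:poly}, with $J'=J_k$, whose record is within $\delta^2$ of that of the original step and which has the same $\Delta q$. Adding it defines the tree vector $\tilde m_{k+1}$.

By Lemma~\ref{lem:step}, the increments of $e$ and $r$ in the two processes differ by $O(\delta^{3/2})$. Hence $\tilde e_k-e_k$, $\tilde r_k-r_k$ and $\tilde\mu_k-\mu_k$ are all $O(\sqrt\delta)$. Let $A_k=\lim\E|d-\mu_kv|^2$ and $B_k=2\lim\E\langle y,d'\rangle$ in the original step. Choose the free sign so that $\tilde\gamma B_k\le0$. Then
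\[
 \tilde g_{k+1}-\tilde g_k\le A_k-|B_k|\sqrt{\tilde g_k}+O(\delta^{3/2}),\qquad
 g_{k+1}-g_k\ge A_k-|B_k|\sqrt{g_k}-O(\delta^{3/2}).
\]
By \eqref{eq:compare}, $\tilde g_n\le g_n+O(\sqrt\delta)$. It remains to take $\kappa$ small and then $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take a tree vector from Proposition~\ref{prop:tree}(b). It is computed with a bounded number of contractions. On the set where $J\in\mathcal G$ and all seeds have $|z|\le2$, it is an $O(1)$-Lipschitz function of the couplings and seeds. Extend it from this set by Kirszbraun's theorem and apply the map $x\mapsto x/\max(|x|,\frac12)$. Gaussian concentration gives the probability bound.

For (b), conditioning on the auxiliary randomness reduces us to deterministic algorithms. If the claim fails, there is a sequence of them with $N/(1+L^2)\to\infty$ for which the event has probability at least $e^{-o(N/(1+L^2))}$. This sequence is regular, so a subsequence has a state $(q,e,r,g)$. The four quantities defining the state are $C(1+L)/\sqrt N$-Lipschitz on $\mathcal G$. Deviations of any fixed size therefore have probability at most $Ce^{-cN/(1+L^2)}$. This forces $q=1$ and $\operatorname{dist}((-e,r,g),\mathcal R)\ge\varepsilon$. But Propositions~\ref{prop:simulate} and~\ref{prop:tree}(a), with Lemma~\ref{lem:convex}, give $(-e,r,g)\in\mathcal R$.
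\end{proof}

\section{Marginal minima}
\label{sec:marginal}

\subsection{The shape of the region}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(a) and (b)]
Lemma~\ref{lem:convex} shows that $\mathcal A$ is closed and convex. Changing the signs of $u_1$ and $u_2$ gives the symmetry. Clearly $|e(1)|\le\int_0^1S$. Equality $e(1)=\int_0^1S$ forces $u=(1,0,0)$, for which $r=2qS$ and $g=0$ is admissible. If $|r(1)|>2S(1)$ and $g(1)=0$, the right side of \eqref{eq:g} is positive near $q=1$, which contradicts $g\ge0$. This proves (a). In the pure model $r=pe$, so $\mathcal A$ is the stated segment.

If $f$ is not pure, then $\sigma$ and $f'''$ are positive on $[\frac12,1]$. Put $\phi=(q-\frac12)_+(1-q)$ and, for small $\kappa>0$,
\[
 u_1=1-\kappa^2\phi^6,\qquad u_2=2q\dot u_1/\sigma,\qquad u_3=\kappa^2\phi^4,\qquad g=\kappa^6\phi^{10}.
\]
Then $u_2^2+u_3^2=O(\kappa^4\phi^8)$, so $|u|\le1$. We have $r=2qSu_1$, so $r(1)=\mu_m$ and the first term of \eqref{eq:g} vanishes. The remaining terms satisfy
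\[
 \dot g=O(\kappa^6\phi^9),\qquad w\le\frac{(u_2^2+u_3^2)^2}{1-u_1^2}=O(\kappa^6\phi^{10}),\qquad2u_3\sqrt{f'''g}\ge c\kappa^5\phi^9 .
\]
Hence $g$ is admissible, while $e(1)<\int_0^1S$. This proves $\Es>\Ea$. Convexity and symmetry then give a nonempty interior.
\end{proof}

Outer bounds on $\mathcal A$ come from a family of quadratic inequalities.

\begin{lemma}\label{lem:dual}
Let $f'''\not\equiv0$. Let $\chi>0$ be absolutely continuous on $[0,1]$ with $\dot\chi<0$, and suppose that $B=f'''/|\dot\chi|$ is bounded. Put $K=B^2\chi/(S^2+B\chi)$. Every control with $g_u(1)=0$ satisfies
\begin{equation}\label{eq:dual}
 \int_0^1\Big[\frac{(2Su_1-r/q)^2}\chi+Bu_2^2\Big]\le\int_0^1K\,(1-u_1^2).
\end{equation}
\end{lemma}

\begin{proof}
For $g=g_u$, equation \eqref{eq:g} and completing the square in $\sqrt g$ give
\[
 \frac d{dq}\frac g\chi\ge\frac{(2Su_1-r/q)^2+S^2w}\chi-Bu_3^2 .
\]
The left side integrates to zero. Put $a^2=1-u_1^2$ and $b^2=1-|u|^2$, so that $w=(a-b)^2$ and $u_3^2=a^2-b^2-u_2^2$. The minimum over $b$ of $S^2(a-b)^2/\chi+Bb^2$ is $(B-K)a^2$, which gives \eqref{eq:dual}.
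\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(c)]
We may assume that $f$ is not pure. Take a control that reaches $(\Es,\mu_m,0)$. Put $\psi=1-u_1\ge0$ and $D=\Es-\Ea=\int_0^1S\psi$. The condition $r(1)=\mu_m$ gives
\begin{equation}\label{eq:marginal}
 p_0D\le\int_0^1S\bar p\,\psi=\int_0^1S\sigma u_2 .
\end{equation}
In Lemma~\ref{lem:dual} take $\chi=(\lambda-S)^2$ with $\lambda>S(1)$. Then $B=S/(\lambda-S)$ and $K=S/\lambda$, so $\int Bu_2^2\le2D/\lambda$. The Cauchy--Schwarz inequality in \eqref{eq:marginal} now gives
\[
 p_0^2D^2\le2D\int_0^1S\sigma^2(1-S/\lambda).
\]
Let $\lambda\downarrow S(1)$.
\end{proof}

\subsection{Relaxation}

The escape from saddles below adapts the argument of Sellke \cite{Sellke}. What is new is the energy down to which it applies.

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Write $E_k,\mu_k,g_k$ for the observables of $\s_k$. All statements hold with probability tending to one, for $k$ up to any fixed horizon. If $\theta\le\frac14$, $J\in\mathcal G$ and all $|z_k|\le2$, the argument of $\Pi$ in \eqref{eq:ngd} has norm at least $\frac12$. Hence $\s_k$ agrees on this event with an $O(1)$-Lipschitz algorithm. Theorem~\ref{thm:main} gives $E_k\ge\Ea-\varepsilon$. Together with Theorem~\ref{thm:shape}(a) and compactness, it also gives $\kappa=\kappa(f,\varepsilon)>0$ such that
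\begin{equation}\label{eq:alternative}
 E_k\ge\Es+\varepsilon/2\quad\Longrightarrow\quad g_k\ge\kappa\ \text{ or }\ \mu_k\le\mu_m-\kappa .
\end{equation}
Since $z_k$ is asymptotically orthogonal to $\s_k$ and $n_k$, Taylor's formula gives, for small $h$,
\begin{equation}\label{eq:descent}
 E_{k+1}\le E_k-\tfrac h2g_k+C\theta^2 .
\end{equation}

We claim that, for a suitable $M$ and all small $\theta$, the inequality $E_k\ge\Es+\varepsilon/2$ implies $E_{k+M+1}\le E_k-\theta^2$. If not, \eqref{eq:descent} gives $g_{k+j}\le C_1M\theta^2$ for $0\le j\le M$, where $C_1$ depends only on $f$ and $h$. By \eqref{eq:alternative}, $\mu_k\le\mu_m-\kappa$. Let $\mathsf H$ be the Jacobian at $\s_k$ of the vector field $\partial H-\langle\s,\partial H\rangle\s$. It differs from $\partial\partial H+\mu_kI$ by a matrix of rank one. All the points $\s_{k+j}$ are within $O_M(\theta)$ of $\s_k$, so linearization gives
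\[
 n_{k+M}=(I-h\mathsf H)^Mn_k+\theta\sum_{j=0}^{M-1}(I-h\mathsf H)^{M-1-j}\mathsf H\,z_{k+j}+O_M(\theta^2).
\]
The $M+1$ main terms are asymptotically orthogonal. The semicircle centered at $\mu_k$ has mass at least $c(\kappa)$ below $-\kappa/2$. The term $j=0$ therefore gives
\[
 \sqrt{g_{k+M}}\ge c'(\kappa)\,\theta\,(1+h\kappa/2)^{M-1}-O_M(\theta^2).
\]
For $M$ large and then $\theta$ small, this contradicts $g_{k+M}\le C_1M\theta^2$.

The energy is bounded, so it falls below $\Es+\varepsilon/2$ within $O(M/\theta^2)$ iterations. By the claim and \eqref{eq:descent}, it afterwards exceeds this level by at most $2C(M+1)\theta^2$, which is less than $\varepsilon/2$ for small $\theta$.
\end{proof}

\section{Examples}
\label{sec:examples}

We compare $\Es$ with the annealed count of minima, computed by Auffinger and Ben Arous \cite{AB}. With $f,f',f''$ evaluated at $1$, that count is dominated by marginal minima at the energy
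\begin{equation}
 \Et=-\frac{\mu_mf'}{f'+f''}.
\end{equation}
The annealed complexity of marginal minima is nonnegative on the band
\begin{equation}\label{eq:band}
 (E-\Et)^2\le\Big(f-\frac{f'^2}{f'+f''}\Big)\Big(\ln\frac{f''}{f'}-2\,\frac{f''-f'}{f''+f'}\Big).
\end{equation}
The upper edge of this band is the earlier guarantee for relaxation at low temperature \cite{Sellke,HS4}.

\subsection{Nearly pure models}

Let $f=q^p+\eta q^s$ with $3\le p<s$, and let $\eta\to0$. Then
\[
 \sigma^2=\eta(s-p)^2\frac{s(s-1)}{p(p-1)}q^{s-p}+O(\eta^2).
\]
Direct expansion shows that $\Et-\Ea$ and the right side of \eqref{eq:width} are both equal to
\[
 \frac{2s(p-2)(s-p)^2}{p^2(2s-p)\sqrt{p(p-1)}}\,\eta+O(\eta^2).
\]
Therefore
\begin{equation}
 \Ea<\Es\le\Et+O(\eta^2).
\end{equation}
The band \eqref{eq:band} has width of order $\sqrt\eta$, while the reachable interval has width $O(\eta)$. Only a vanishing fraction of the band can be reached, and to first order noisy descent does at least as well as the typical minimum.

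\subsection{The $2+4$ model}

Take $f=\frac12(q^2+\frac1{16}q^4)$, the example with full replica symmetry breaking in \cite{KK}. Its ground state energy equals $\Ea=-1.059384\ldots$ \cite{CS}, so it can be approached efficiently. The typical minima lie higher, at $\Et=-\frac9{20}\sqrt{11/2}=-1.055343\ldots$, and the band \eqref{eq:band} extends up to $-1.0512\ldots$

\begin{theorem}\label{thm:24}
For $f=\frac12(q^2+\frac1{16}q^4)$,
\[
 \Es\le\Ea+\frac{3(13+37\sqrt2)}{51200}<-1.05555<\Et .
\]
Hence there is $\varepsilon>0$ such that an $O(1)$-Lipschitz algorithm has exponentially small probability of finding a point of the sphere with $g\le\varepsilon$, $\mu\ge\mu_m-\varepsilon$ and $E\ge\Et-\varepsilon$.
\end{theorem}

\begin{proof}
Here $S^2=1+\frac38q^2\ge1$, $f'''=\frac34q$ and $S^2\sigma^2\le\frac32q^2$. Keep the control and the notation $\psi,D$ of \eqref{eq:marginal}. Take $\chi=(\lambda-q)^4$ with $\lambda>1$, and put $k=9/256$. Then
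\[
 B=\frac{3q}{16(\lambda-q)^3},\qquad K\le K_0:=\frac{kq^2}{(\lambda-q)^2},\qquad\frac{S^2\sigma^2}B\le\nu:=8q(\lambda-q)^3 .
\]
Define $\varphi$ by $\nu\varphi=S\sigma u_2$, so that $Bu_2^2\ge\nu\varphi^2$. Put $\rho=2qS-r$. Since $\rho(1)=0$ and $\dot\rho=S(\bar p\psi-\sigma u_2)$, we have $\rho(q)\le\int_q^1\nu\varphi$.

Let $\zeta=r/q-2Su_1$. Then $1-u_1^2\le2S\psi=\zeta+\rho/q$, and Lemma~\ref{lem:dual} gives
\[
 \int\Big(\frac{\zeta^2}\chi+\nu\varphi^2\Big)\le\int K_0\zeta+\int\nu I\varphi,\qquad I(q)=\int_0^q\frac{K_0(q')}{q'}\,dq' .
\]
Completing both squares yields $\int\nu(\varphi-I/2)^2\le\frac14\int(\chi K_0^2+\nu I^2)$. By \eqref{eq:marginal}, $2D\le\int\nu\varphi$, so the Cauchy--Schwarz inequality gives
\[
 4D\le\int\nu I+\Big(\int\nu\Big)^{1/2}\Big(\int\chi K_0^2+\int\nu I^2\Big)^{1/2}.
\]
These integrands stay bounded as $\lambda\downarrow1$. In the limit $I=k\big(\frac q{1-q}+\ln(1-q)\big)$, and
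\[
 \int\nu=\frac25,\qquad\int\nu I=\frac{13k}{150},\qquad\int\chi K_0^2=\frac{k^2}5,\qquad\int\nu I^2=\frac{469k^2}{4500}.
\]
Thus $D\le k(13+37\sqrt2)/600=0.003827\ldots$ The last claim follows from Theorems~\ref{thm:main} and~\ref{thm:shape}(a).
\end{proof}

\section{Conclusion}

For Lipschitz algorithms and approximate stationary points, the threshold of the pure models generalizes to the boundary of a convex region in the plane of energy and stability. This region depends on the whole function $f$, whereas the annealed complexity sees only its first two derivatives and its value at $1$. Counting and reachability can disagree in both directions: a minimum can be out of reach because it is too deep, or because it is not deep enough.

We have not treated external fields, exact stationary points, or algorithms outside the Lipschitz class. Nor does Theorem~\ref{thm:descent} say where in $[\Ea,\Es]$ a given dynamics ends. Two questions seem most natural. The examples suggest that $\Es<\Et$ in every model that is not pure. It also seems plausible that, where the complexity of \cite{KK} vanishes with continuous replica symmetry breaking, its zero line is part of the boundary of $\mathcal A$. We have proved neither statement.

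\appendix

\section{Free matrices, uniformly in the frame}

We use the following known result. For independent GOE matrices with limiting spectrum $[-2,2]$, the normalized trace of any polynomial $M$ in them converges almost surely to $\langle\Omega,M(s)\Omega\rangle$ \cite{AGZ}, and its operator norm converges almost surely to $\|M(s)\|$ \cite{Schultz}. The net argument below extends that of \cite{Subag} for the Hessian.

\begin{lemma}\label{lem:rmt}
Let $M$ be a symmetric real noncommutative polynomial, let $\lambda$ be the top of the spectrum of $M(s)$, and let $\kappa>0$. There is $n_0$ such that, with probability tending to one, the following holds for all orthonormal frames $(x,y)$ at once:
\[
 \big|N^{-1}\Tr M(X)-\langle\Omega,M(s)\Omega\rangle\big|\le\kappa ,
\]
and $M(X)$ has at most $n_0$ eigenvalues above $\lambda+\kappa$.
\end{lemma}

\begin{proof}
Fix a frame. By rotation invariance we may take $x$ and $y$ along the first two axes. On the orthogonal complement, the $X_\alpha$ involve disjoint sets of couplings and are independent GOE matrices, up to a factor tending to one. So $M(X)$ is a perturbation of bounded rank of the same polynomial in independent GOE matrices. Put
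\[
 F_1=N^{-1}\Tr M(X),\qquad F_2=\big\|(M(X)-\lambda-\kappa/3)_+\big\|_{\mathrm F},
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. By the results just quoted, $F_1$ converges to the stated value, and $F_2\le C$ with probability tending to one.

On $\mathcal G$, the map $J\mapsto M(X)$ is $CN^{-1/2}$-Lipschitz for the Frobenius norm. Hence $F_1$ is $C/N$-Lipschitz and $F_2$ is $CN^{-1/2}$-Lipschitz there. Extend both functions from $\mathcal G$ and apply Gaussian concentration. On $\mathcal G$, a deviation $\kappa/3$ of $F_1$ has probability at most $e^{-cN^2}$, and $F_2>C+R$ has probability at most $e^{-cR^2N}$.

There is a net of $e^{C'N}$ frames such that, on $\mathcal G$, each $M(X)$ is within $\kappa/3$ in operator norm of its value at a point of the net. Take $R$ large and use a union bound. At each point of the net, at most $9(C+R)^2/\kappa^2$ eigenvalues exceed $\lambda+2\kappa/3$. Weyl's inequality completes the proof.
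\end{proof}

A frame that is orthonormal up to $o(1)$ is within $o(1)$ of an orthonormal one. The matrices $X_\alpha$ then change by $o(1)$ in operator norm, so the lemma applies to such frames too.

\section{Trees}
\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
It suffices to treat a single tree $x$. By induction, $|x|$ and $\|Dx\|_{\mathrm{op}}$ are bounded by polynomials in the norms $\|J_k\|$ and $|z|$ of the couplings and seeds. So $x$ is regular, and inner products of trees have variance $O(1/N)$. By Wick's formula, the mean of such an inner product is a finite linear combination of integer powers of $\sqrt N$, with coefficients independent of $N$. It is bounded, so it converges.

Let $F$ be the conditional mean of $x$ given the couplings. We prove $\E|F|^2\to0$ by induction on the size of $x$. For a seed, $F=0$. In general, the substitution $z\to-z$, $J_k^{(p)}\to(-1)^pJ_k^{(p)}$ changes the sign of $x$, so $\E F=0$. Let $x'$ be the same tree with the same couplings and independent seeds. The Poincar\'e inequality gives
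\begin{equation}\label{eq:poincare}
 \E\|F\|_2^2\le\sum_{i=1}^N\E\big[\nabla_Jx_i\cdot\nabla_Jx'_i\big].
\end{equation}
The gradient $\nabla_Jx_i$ is a sum over the internal vertices of the tree. A vertex with children $y_1,\dots,y_{p-1}$ contributes the symmetrization of
\[
 N^{-(p-1)/2}\,M^Te_i\otimes y_1\otimes\dots\otimes y_{p-1}.
\]
Here $e_i$ is the $i$th coordinate vector and $M$ is the product of the matrices on the path to the root. The operator norm of $M$ has bounded moments.

The right side of \eqref{eq:poincare} is thus a bounded number of terms, indexed by two vertices and a matching of their tensor factors. If $M^Te_i$ is matched with a child, the sum over $i$ gives a product of normalized inner products, which is $O(1)$. If it is matched with its counterpart $M'^Te_i$, the sum is $\Tr(MM'^T)$ times a product of $p-1\ge1$ factors $\langle y_a,y'_b\rangle$. Each such factor concentrates around its mean. That mean is the expected inner product of the conditional means of two smaller trees, which tends to zero by induction. So these terms are $o(N)$, and $\E|F|^2=N^{-1}\E\|F\|_2^2\to0$.
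\end{proof}

\end{document}
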